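# Adaptive kernel estimators of spatial intensity with inconsistent pilots

Claude

*Autonomous unpublished manuscript*

## Summary

Abramson's square root rule is normally implemented with a consistent pilot estimator. We show that consistency is not needed. Consider $n$ independent replicates of a point process in a bounded, sufficiently regular window in $\mathbb R^d$. Suppose that the pair correlation function is bounded and that the intensity is bounded, bounded away from zero and four times continuously differentiable near the target point. Let the squared bandwidth at a data point be proportional to the volume of the smallest ball around it that meets $k$ other replicates, with $k$ fixed. Then the leading bias term is of fourth order and equals $1+1/k$ times that of the oracle. For large $n$ the variance is finite if and only if $k>d/2$, and in that case the estimator is asymptotically normal and attains the mean squared error rate $n^{-8/(d+8)}$. Among rules of polynomial growth based on $k$ neighbours, we find all that cancel the second-order bias, and show that none also cancels the fourth-order term. If the number of neighbours may be random, $d\leqslant3$ and bounds on the intensity are known, then any order of bias is attainable for correspondingly smooth intensities.

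*Key words:* adaptive kernel estimator; infill asymptotics; intensity function; nearest neighbour; pilot estimator; square root rule.

## 1. Introduction

A kernel estimator replaces each observation by a small bump. With a common bandwidth $h$ and a non-negative kernel, its bias is of order $h^2$. Abramson (1982a) discovered that this term disappears when the bump at $y$ has width $h/f(y)^{1/2}$, where $f$ is the density being estimated. What remains is of order $h^4$ (Hall 1990; Hall, Hu & Marron 1995). Van Lieshout (2021) carried the result over to the intensity function $\lambda$ of a spatial point process whose points may interact. Given $n$ replicates and a bounded pair correlation function, the mean squared error is of order $n^{-8/(d+8)}$.

The estimator in that theorem is an oracle, since its bandwidths involve $\lambda$. In applications $\lambda$ is replaced by a pilot estimate, which brings a second bandwidth to be chosen (Davies & Baddeley 2018; van Lieshout 2024). For independent observations there is a substantial theory of such two-stage estimators (Abramson 1982b; Hall & Marron 1988; Giné & Sang 2010, 2013; Nakarmi & Sang 2018), all of it for consistent pilots. The estimator closest to ours is that of Breiman, Meisel & Purcell (1977), whose bandwidths are proportional to $k$th nearest neighbour distances. The convergence theorems for it that we know of (Devroye 1985; Devroye & Penrod 1986) let $k\to\infty$, so there too the pilot converges.

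Does it have to? A reason for doubt can be found in van Lieshout (2021), where the square root rule appears next to the bandwidth criterion of Cronie & van Lieshout (2018). That criterion rests on the fact that $\sum_{y\in\Phi\cap A}1/\lambda(y)$ is unbiased for the volume of $A$. Under the square root rule, $h^2/\lambda(y)$ is the squared bandwidth at $y$. The rule therefore makes the squared bandwidths add up, on average, to a multiple of Lebesgue measure. This is a statement about expectations, and very noisy weights can satisfy it too.

We show that this is enough. Under the assumptions on the point process made by van Lieshout (2021), and a mild condition on the window, a pilot based on a fixed number $k>d/2$ of neighbours attains the oracle rate. In the plane two neighbours suffice, although the relative standard deviation of the pilot then tends to $2^{-1/2}$. We also show that no fixed number of neighbours improves on the oracle's order of bias, whereas for $d\leqslant3$ a random number can.

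Several ingredients are borrowed. Fixed-$k$ statistics are familiar in the estimation of integral functionals (Kozachenko & Leonenko 1987), where Laplace inversion is used to select the right function of the neighbour distance (Ryu *et al.* 2022). Limit theory for sums of such statistics is due to Bickel & Breiman (1983) and Baryshnikov & Yukich (2005), among others. Our last theorem combines the extrapolation of Schucany & Sommers (1977) with the coin simulation of Nacu & Peres (2005).

The paper is arranged as follows. Section 2 defines the estimators and Section 3 states the results. Examples and limitations are discussed in Section 4, and the proofs are collected in Section 5.

## 2. Adaptive kernel estimation

### 2.1. Kernel estimators

Let $\Phi_1,\Phi_2,\ldots$ be independent and identically distributed simple point processes in a bounded open set $W\subset\mathbb R^d$, and fix $x_0\in W$. Write $\ell$ for Lebesgue measure, $b(y,r)$ for a closed ball and $\omega_d=\ell(b(0,1))$. The following assumptions are in force throughout.

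**(A1)** The intensity function $\lambda$ and pair correlation function $g$ exist and satisfy $0<\underline\lambda\leqslant\lambda\leqslant\bar\lambda<\infty$ and $g\leqslant\bar g<\infty$.

**(A2)** For some $c_W>0$, $\ell(W\cap b(y,r))\geqslant c_Wr^d$ for all $y\in W$ and $r\leqslant\operatorname{diam}W$.

Assumption (A2) holds for convex windows and for those with a Lipschitz boundary.

Let $\kappa$ be the Beta kernel, the probability density proportional to $(1-\|z\|^2)^\gamma$ on $b(0,1)$. Any $\gamma\geqslant0$ is allowed. Put

$$V=\frac1{d+2\gamma+2},\qquad V_2=\frac{V}{d+2\gamma+4},\qquad Q=\int\kappa(z)^2dz .$$

The second moments of $\kappa$ are $V\delta_{ij}$ and the fourth moments are $V_2(\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl})$. With $\kappa_t(z)=t^{-d/2}\kappa(z/\sqrt t)$, we consider estimators

$$\hat\lambda_n(x_0)=\frac1n\sum_{i=1}^n\sum_{y\in\Phi_i}\kappa_{h^2T_i(y)}(x_0-y).\tag{1}$$

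Thus the bandwidth at $y\in\Phi_i$ is $hT_i(y)^{1/2}$.

The oracle takes $T_i(y)=1/\lambda(y)$. Under the smoothness conditions of van Lieshout (2021, Theorem 2), and after rescaling $h$ by $\lambda(x_0)^{1/2}$, the leading terms of its bias and variance are

$$\frac{V_2}8h^4\,\Delta^2(1/\lambda)(x_0)\qquad\text{and}\qquad\frac{\lambda(x_0)^{1+d/2}Q}{nh^d}.\tag{2}$$

Here $\Delta$ is the Laplacian. Expressing the bias through derivatives of $1/\lambda$ goes back to Hall (1990) and Terrell & Scott (1992).

### 2.2. Nearest replicate rules

For $y\in\Phi_i$, arrange the distances from $y$ to the other $n-1$ patterns in increasing order, $R_1\leqslant R_2\leqslant\cdots$. An empty pattern is at distance infinity. Set

$$U_l=n\,\omega_dR_l^d .$$

Fix $k\geqslant1$. A *$k$-neighbour rule* is a positive measurable function $\psi$ on $\{0<u_1<\cdots<u_k\}$ such that $\psi(u)\leqslant C(1+u_k)^C$ for some $C$. It defines $T_i(y)=\psi(U_1,\ldots,U_k)$. Points with $R_k=\infty$ are left out of (1). Our main example is the *volume rule*

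$$T_i(y)=U_k/k .\tag{3}$$

### 2.3. The Poisson limit

For large $n$, the $U_l$ behave like the points of a Poisson process of rate $\lambda(y)$ on the half line. Write $\mathrm E_\rho$ for expectation when they form such a process with rate $\rho$, so that $(U_1,\ldots,U_k)$ has density $\rho^ke^{-\rho u_k}$. Define

$$m_j(\rho)=\rho\,\mathrm E_\rho\big[\psi(U_1,\ldots,U_k)^j\big],\qquad j=1,2 .$$

These functions are analytic on $(0,\infty)$.

Let $G,G'$ be independent Gamma variables with shape $k$ and mean one. Under the volume rule, $\lambda(y)T_i(y)$ has the limit law of $G$ at continuity points $y$ of $\lambda$. The pilot is therefore inconsistent. For this rule,

$$m_1(\rho)=1,\qquad m_2(\rho)=(1+1/k)/\rho .$$

To describe the variance, let $\eta$ be a unit rate Poisson process on $\mathbb R^d$. Let $\tau(y,\eta)$ be $1/k$ times the volume of the smallest ball centred at $y$ that contains $k$ points of $\eta\setminus\{y\}$. Put $\tau_y=\tau(0,\eta\cup\{y\})$, $\tau_y'=\tau(y,\eta\cup\{0\})$ and $K(s,t)=\int\kappa_s(z)\kappa_t(z)dz$. For $k>d/2$ define

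$$v_k=\mathrm EK(G,G)+\int_{\mathbb R^d}\big\{\mathrm EK(\tau_y,\tau_y')-\mathrm EK(G,G')\big\}dy .\tag{4}$$

This constant depends only on $d$, $\gamma$ and $k$. Its first term equals $Qk^{d/2}\Gamma(k-d/2)/\Gamma(k)$.

## 3. Infill asymptotics

We let $n\to\infty$ and $h=h_n\to0$ in such a way that $nh^d\to\infty$. The first result applies to every rule.

**Theorem 1.** *Assume (A1) and (A2), and let $\lambda$ be four times continuously differentiable near $x_0$. For any $k$-neighbour rule,*

$$\operatorname{bias}\hat\lambda_n(x_0)=\frac V2h^2\Delta(m_1\circ\lambda)(x_0)+\frac{V_2}8h^4\Delta^2(m_2\circ\lambda)(x_0)+o(h^4)+O(1/n).\tag{5}$$

*In particular, for the volume rule,*

$$\operatorname{bias}\hat\lambda_n(x_0)=b_kh^4+o(h^4)+O(1/n),\qquad b_k=\Big(1+\frac1k\Big)\frac{V_2}8\Delta^2(1/\lambda)(x_0).$$

Thus the noise in the volume rule only multiplies the oracle's leading bias by $1+1/k$. The kernel need not be differentiable. The next theorem shows that the volume rule is essentially the only choice.

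**Theorem 2.** *Let $\psi$ be a $k$-neighbour rule.*

(i) *The coefficient of $h^2$ in (5) vanishes for every $\lambda$ allowed in Theorem 1 if and only if $\mathrm E_1[\psi\mid U_k]=cU_k/k$ almost surely for some $c>0$.*

(ii) *In that case $m_2(\rho)\geqslant c^2(1+1/k)/\rho$ for all $\rho>0$, with equality only if $\psi(u)=cu_k/k$ almost everywhere.*

(iii) *There is no $k$-neighbour rule for which both coefficients in (5) vanish for every such $\lambda$.*

One might fear that a noisy pilot inflates the order of the variance. Whether it does depends on $k$ and $d$ alone.

**Theorem 3.** *Assume (A1) and (A2), and use the volume rule.*

(i) *If $k\leqslant d/2$, then $\operatorname{var}\hat\lambda_n(x_0)=\infty$ for all $n>k$ and $h>0$.*

(ii) *If $k>d/2$ and $\lambda$ is continuous at $x_0$, then the integral in (4) converges absolutely, $v_k>0$, and*

$$nh^d\operatorname{var}\hat\lambda_n(x_0)\to\lambda(x_0)^{1+d/2}v_k .$$

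*Moreover, $(nh^d)^{1/2}\{\hat\lambda_n(x_0)-\mathrm E\hat\lambda_n(x_0)\}$ converges in distribution to a centred normal law with this variance.*

No assumption is made on moments of the point process beyond the second. Combining Theorems 1 and 3 gives the rate.

**Corollary 1.** *In the setting of Theorem 1, use the volume rule with $k>d/2$. Then*

$$\operatorname{mse}\hat\lambda_n(x_0)=b_k^2h^8+\frac{\lambda(x_0)^{1+d/2}v_k}{nh^d}+o\Big(h^8+\frac1{nh^d}\Big).$$

*In particular, the mean squared error is $O(n^{-8/(d+8)})$ when $h$ is of exact order $n^{-1/(d+8)}$. If $b_k\ne0$, the sum of the two leading terms is minimised at*

$$h_n^*=\Big(\frac{d\,\lambda(x_0)^{1+d/2}v_k}{8b_k^2\,n}\Big)^{1/(d+8)},$$

*and the minimum is*

$$e_k=(1+1/k)^{2d/(d+8)}(v_k/Q)^{8/(d+8)}$$

*times the corresponding minimum for the oracle terms (2).*

For rough kernels, increasing $k$ eventually does harm.

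**Proposition 1.** *For $k>d/2$,*

$$v_k\geqslant\int\kappa_k^\dagger(z)^2dz,\qquad\kappa_k^\dagger(z)=\mathrm E\big[(1+k-kG)\kappa_G(z)\big].$$

*If $0\leqslant\gamma\leqslant1/2$, then $v_k\to\infty$ as $k\to\infty$, so $e_k$ is minimised at a finite $k$.*

The obstruction in Theorem 2(iii) arises because an identity for $m_j$ on an interval extends analytically to all $\rho>0$. It disappears if the number of neighbours is random.

A *sequential rule* inspects the intervals $(0,1],(1,2],\ldots$ in turn and records whether each contains one of the $U_l$. At a stopping time $\sigma$ it returns a value for $T_i(y)$ from a fixed finite set. When it is applied to $n$ replicates, it is interrupted after $\lceil\log^2n\rceil$ intervals, and then returns the smallest value.

**Theorem 4.** *Let $d\leqslant3$, let $\nu\geqslant2$ be an integer, and let $0<\underline\lambda<\bar\lambda$ be given. There is a sequential rule with $\nu$ positive values, depending only on $\nu$, $\underline\lambda$ and $\bar\lambda$, with the following property. If (A1) holds with these bounds, $\lambda$ is $2\nu$ times continuously differentiable near $x_0$ and $h=n^{-1/(d+4\nu)}$, then*

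$$\operatorname{bias}\hat\lambda_n(x_0)=O(h^{2\nu}),\qquad\operatorname{mse}\hat\lambda_n(x_0)=O\big(n^{-4\nu/(d+4\nu)}\big).$$

*The stopping time has exponential tails under $\mathrm E_\rho$, uniformly in $\rho\in[\underline\lambda,\bar\lambda]$.*

For $\nu\geqslant3$ this is faster than the oracle rate, although (1) is still a sum of non-negative Beta kernels with bandwidths of order $h$.

## 4. Discussion and examples

### 4.1. A log-Gaussian Cox process

Take the example of van Lieshout (2021), a log-Gaussian Cox process on the unit square with $\lambda(y)$ proportional to $\exp\{-\beta(y_1+y_2)\}$, and let $\gamma=6$. Assumptions (A1) and (A2) hold, $V_2=1/288$ and $\Delta^2(1/\lambda)=4\beta^4/\lambda$. For the volume rule with any fixed $k\geqslant2$, the leading bias and variance terms are

$$\Big(1+\frac1k\Big)\frac{\beta^4h^4}{576\,\lambda(x_0)}\qquad\text{and}\qquad\frac{\lambda(x_0)^2v_k}{nh^2}.$$

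The mean squared error is of order $n^{-4/5}$ for $h$ of order $n^{-1/10}$, and no pilot bandwidth is involved.

### 4.2. Independent observations

Let each $\Phi_i$ consist of one point, drawn from a density $\lambda$ on $W$. Then $g\equiv0$ and $R_k$ is the ordinary $k$th nearest neighbour distance.

In the plane, the volume rule gives the bandwidth $h(n\pi/k)^{1/2}R_k$. This is exactly the estimator of Breiman *et al.* (1977). Under our assumptions it therefore attains the rate $n^{-4/5}$ with $k=2$ and a multiplier of order $n^{2/5}$, whereas $k=1$ gives infinite variance.

In general dimension their estimator corresponds to $\psi(u)=u_k^{2/d}$. Then $m_1(\rho)$ is proportional to $\rho^{1-2/d}$, so a second-order term remains unless $d=2$.

### 4.3. Discussion

Taking neighbours from other replicates makes the weight of a point independent of its own pattern. Counting each replicate only once keeps the $U_l$ order statistics of independent variables. These two features are the reason that a bound on the pair correlation function suffices.

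Our results are pointwise and concern interior points. The global bandwidth $h$ must still be selected, and we have not evaluated $v_k$ numerically.

Theorem 4 is an existence result, and its constants deteriorate as $\bar\lambda/\underline\lambda$ grows. Non-negative estimators with bias beyond the fourth order are known in density estimation, based on estimated derivatives (Jones, McKay & Hu 1994) or iterated transformations (Ruppert & Cline 1994). The point of Theorem 4 is that the randomness of a local pilot can produce the same effect.

## 5. Proofs

### 5.1. Auxiliary lemmas

Below, $C$ and $c$ denote positive constants whose values may change. Unless stated otherwise they do not depend on $n$, $h$, the location or the scale $a$. Extend $\lambda$ by zero outside $W$, put $\Lambda(A)=\int_A\lambda$, and let $N_j(A)$ be the number of points of $\Phi_j$ in $A$. By (A1),

$$\mathrm EN_j(A)^2\leqslant\Lambda(A)+\bar g\Lambda(A)^2\leqslant C\Lambda(A).\tag{6}$$

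We use the Efron–Stein inequality in the following form (Boucheron, Lugosi & Massart 2013, Theorem 3.1). Let $F$ be a square integrable symmetric function of the $n$ replicates. Let $F^-$ be its value when the $n$th replicate is replaced by the empty pattern. Then

$$\operatorname{var}F\leqslant n\,\mathrm E(F-F^-)^2.\tag{7}$$

Put $r_n(u)=(u/(n\omega_d))^{1/d}$. Let $\theta_n(y,u)$ be the average of $\lambda$ over the sphere with centre $y$ and radius $r_n(u)$, and let $p_y(u)$ be the probability that $\Phi_1$ hits $b(y,r_n(u))$.

**Lemma 1.** *For $y\in W$, the function $p_y$ is absolutely continuous, and its derivative may be chosen so that*

$$\theta_n(y,u)(1-\bar g\bar\lambda u/n)\leqslant np_y'(u)\leqslant\theta_n(y,u).$$

*Moreover, $np_y(u)\geqslant cu$ whenever $r_n(u)\leqslant\operatorname{diam}W$.*

*Proof.* For a Borel set $A\subseteq[0,\infty)$, let $N$ count the points $w\in\Phi_1$ with $n\omega_d\|w-y\|^d\in A$. Let $N'$ count the ordered pairs $(w,w')$ of distinct points with $w$ as before and $\|w'-y\|\leqslant\|w-y\|$. The probability that $n\omega_d\operatorname{dist}(y,\Phi_1)^d\in A$ lies between $\mathrm EN-\mathrm EN'$ and $\mathrm EN$. In polar coordinates,

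$$\mathrm EN=\frac1n\int_A\theta_n(y,u)du,\qquad\mathrm EN'\leqslant\frac{\bar g\bar\lambda}{n^2}\int_Au\,\theta_n(y,u)du .$$

This proves the first claim. For $B=b(y,r_n(u))$, the Cauchy–Schwarz inequality and (6) give $p_y(u)\geqslant\Lambda(B)^2/\mathrm EN_1(B)^2\geqslant c\Lambda(B)$. Now apply (A2). ∎

At a fixed location $y$, the vector $(U_1,\ldots,U_k)$ computed from $n-1$ replicates has density

$$q_n(u,y)=\frac{(n-1)!}{(n-1-k)!}\,\big(1-p_y(u_k)\big)^{n-1-k}\prod_{l=1}^kp_y'(u_l)\tag{8}$$

on $\{u_k<\infty\}$. It vanishes if $r_n(u_k)>\operatorname{diam}W$. By Lemma 1, $q_n(u,y)\leqslant Ce^{-cu_k}$ for $n\geqslant2k+2$.

The next three lemmas concern the volume rule. For $I\subseteq(0,\infty)$ put

$$S(I)=\sum_{i=1}^n\sum_{y\in\Phi_i}\kappa_{T_i(y)}\Big(\frac{y-x_0}h\Big)\mathbf 1\{T_i(y)\in I\},$$

so that $\hat\lambda_n(x_0)=S((0,\infty))/(nh^d)$.

**Lemma 2.** *For $n\geqslant6$ and all $h,a>0$,*

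$$\operatorname{var}S([a,2a))\leqslant Cnh^da^{k-d/2}e^{-ca}.$$

*Proof.* Write $S=S([a,2a))$, $r'=r_n(ka)$, $r=r_n(2ka)$ and $B_0=b(x_0,h\sqrt{2a})$. Each summand of $S$ is at most $Ca^{-d/2}$, and it vanishes unless $y\in B_0$ and $r'\leqslant R_k<r$. We may assume $r'\leqslant\operatorname{diam}W$, since otherwise $S=0$.

Call $y\in W$ *$(m,J)$-critical* if, among the replicates with index outside $J$, at least $m$ hit $b(y,r)$ and fewer than $k$ hit the interior of $b(y,r')$. For $-1\leqslant m\leqslant k$ and $|J|\leqslant3$,

$$\Pr\{y\text{ is }(m,J)\text{-critical}\}\leqslant Ca^me^{-ca}.\tag{9}$$

For $a\leqslant1$ this follows from the first requirement and $n\Lambda(b(y,r))\leqslant Ca$. For $a>1$ it follows from the second requirement, Lemma 1 and the binomial lower tail bound.

Let $A$ be a Borel set, $|J|\leqslant1$ and $m\in\{k-1,k\}$. Let $X(A,m,J)$ count the pairs $(j,y)$ with $j\notin J$ and $y\in\Phi_j\cap A$ for which $y$ is $(m,J\cup\{j\})$-critical. We claim that

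$$\mathrm EX(A,m,J)^2\leqslant Ce^{-ca}\big\{n\Lambda(A)a^m+(n\Lambda(A))^2a^{m-1}\big\}.\tag{10}$$

To see this, expand the square and keep only the criticality condition on the first point $y\in\Phi_j$. If the second point also belongs to $\Phi_j$, condition on $\Phi_j$ and use (6) and (9). If it belongs to $\Phi_{j'}$ with $j'\ne j$, note that $y$ is $(m-1,J\cup\{j,j'\})$-critical. For fixed $y$ this event is independent of $\Phi_j$ and $\Phi_{j'}$, so (9) applies again. This proves (10).

Suppose first that $h\sqrt{2a}\leqslant r$. Then $n\Lambda(B_0)\leqslant Ca$ and $S\leqslant Ca^{-d/2}X(B_0,k,\emptyset)$. By (10),

$$\mathrm ES^2\leqslant Ca^{k-d}e^{-ca}\,n\Lambda(B_0)\leqslant Cnh^da^{k-d/2}e^{-ca}.$$

Next suppose that $r<h\sqrt{2a}$. A point of $\Phi_n$ contributes to $S$ only if it is $(k,\{n\})$-critical. If the summand of $y\in\Phi_j$, $j<n$, differs between $S$ and $S^-$, then $T_j(y)<T_j^-(y)$ and one of the two lies in $[a,2a)$. Hence $y$ is within distance $r$ of $\Phi_n$ and is $(k-1,\{j,n\})$-critical. With $B_1=b(x_0,2h\sqrt{2a})$, it follows that

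$$|S-S^-|\leqslant Ca^{-d/2}\sum_{w\in\Phi_n\cap B_1}Z(w),$$

where

$$Z(w)=\mathbf 1\{w\text{ is }(k,\{n\})\text{-critical}\}+X(b(w,r),k-1,\{n\}).$$

The field $Z$ is independent of $\Phi_n$. By (9) and (10), $\mathrm EZ(w)^2\leqslant Ca^ke^{-ca}$. Minkowski's inequality, conditionally on $\Phi_n$, and (6) give

$$\mathrm E(S-S^-)^2\leqslant Ca^{k-d}e^{-ca}\,\mathrm EN_n(B_1)^2\leqslant Ch^da^{k-d/2}e^{-ca}.$$

An application of (7) completes the proof. ∎

Fix $M>1$ and put $I_M=[1/M,M)$. Let $\Psi_1,\ldots,\Psi_n$ be independent homogeneous Poisson processes of intensity $\lambda(x_0)$. Define $S'$ in the same way as $S(I_M)$, but from the $\Psi_i$, and with $R_k$ equal to the distance to the $k$th nearest other point of their union.

**Lemma 3.** *If $\lambda$ is continuous at $x_0$, the processes can be coupled so that $\operatorname{var}(S(I_M)-S')=o(nh^d)$.*

*Proof.* Constants may now depend on $M$. Put $r=r_n(kM)$ and $B=b(x_0,2h\sqrt M)$. For large $n$ we have $r\leqslant h\sqrt M$ and $B\subset W$. The summands are bounded and vanish outside $b(x_0,h\sqrt M)$, and the summand at $y$ is determined by the points in $b(y,r)$. So only points in $B$ matter.

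The pattern $\Phi_i\cap B$ has two or more points with probability $O(h^{2d})$. It consists of a single point with a density between $\lambda(w)(1-\bar g\Lambda(B))$ and $\lambda(w)$. The same holds for $\Psi_i\cap B$ with $\lambda(x_0)$ in place of $\lambda(w)$.

Call the pair $(\Phi_i,\Psi_i)$ *good* if its members agree on $B$ and have at most one point there, and *bad* otherwise. By continuity of $\lambda$, we can construct independent and identically distributed pairs that are bad with probability $o(h^d)$. Put $\Xi_i=(\Phi_i\cup\Psi_i)\cap B$. Since $N^2\leqslant1+2N(N-1)$ for non-negative integers $N$,

$$\mathrm E\big[|\Xi_i|^2\mathbf 1\{i\text{ is bad}\}\big]=o(h^d).\tag{11}$$

Apply (7) to $D=S(I_M)-S'$, regarded as a function of the pairs. Let $Z(w)=1+\sum_{j<n}|\Xi_j\cap b(w,r)|$. Then $|D-D^-|\leqslant C\sum_{w\in\Xi_n}Z(w)$, and $\mathrm EZ(w)^2\leqslant C$ by (6). By (11) and independence, the event that pair $n$ is bad contributes $o(h^d)$ to $\mathrm E(D-D^-)^2$. If $\Xi_n$ is empty, then $D=D^-$.

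It remains to treat a good pair with $\Xi_n=\{w\}$. The location $w$ has density at most $\lambda(x_0)$ on $B$. Put

$$Z_j(w)=|\Xi_j\cap b(w,2r)|\,\mathbf 1\{j\text{ is bad}\},\qquad Z_{\rm b}=\sum_{j<n}Z_j .$$

Let $Z_{\rm g}(w)$ be the number of points in $b(w,r)$ that belong to good pairs $j<n$.

If $Z_{\rm b}(w)=0$, the two collections of patterns agree on $b(w,2r)\cap B$, and each replicate has at most one point there. The two neighbour rules then give the same summands in $b(w,r)$, both with and without $w$, so $D=D^-$. Hence in all cases

$$(D-D^-)^2\leqslant C\big\{(1+Z_{\rm g}(w))^2Z_{\rm b}(w)+Z_{\rm b}(w)^2\big\}.$$

A pair cannot contribute to both $Z_{\rm g}$ and $Z_{\rm b}$. Independence of the pairs therefore gives $\mathrm E[(1+Z_{\rm g})^2Z_{\rm b}]\leqslant C\,\mathrm EZ_{\rm b}$. Also,

$$\mathrm EZ_{\rm b}^2\leqslant n\mathrm EZ_1^2+(\mathrm EZ_{\rm b})^2,\qquad\mathrm EZ_{\rm b}\leqslant\min(C,n\mathrm EZ_1^2).$$

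So the remaining contribution is at most

$$Cn\int\mathrm EZ_1(w)^2dw\leqslant Cn\,\omega_d(2r)^d\,\mathrm E\big[|\Xi_1|^2\mathbf 1\{1\text{ is bad}\}\big]=o(h^d).\qquad∎$$

For an interval $J$ with end points in $(0,\infty)$, put $\phi(z,t)=\kappa_t(z)\mathbf 1\{t\in J\}$ and

$$\Sigma_L=\sum_{y\in\eta}\phi\big(y/L,\tau(y,\eta)\big).$$

Let $v_k(J)$ be given by (4) with $K$ replaced by $K\mathbf 1_{J\times J}$.

**Lemma 4.**

(i) *As $L\to\infty$, $L^{-d}\operatorname{var}\Sigma_L\to v_k(J)$. If $v_k(J)>0$, the standardised sum is asymptotically standard normal.*

(ii) $v_k(J)\geqslant\int\big(\mathrm E[(1+k-kG)\phi(z,G)]\big)^2dz$.

(iii) *If $k>d/2$, the integral in (4) converges absolutely and $v_k(J)\to v_k$ as $J\uparrow(0,\infty)$.*

*Proof.* (i) Each summand is bounded and depends on $\eta$ only within a fixed distance of $y$. By the Mecke formula (Last & Penrose 2017, Chapter 4), $L^{-d}\operatorname{var}\Sigma_L$ equals

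$$\int\mathrm E\phi(z,G)^2dz+\iint\mathrm E\big[\phi(z,\tau_y)\phi(z+y/L,\tau_y')-\phi(z,G)\phi(z+y/L,G')\big]dz\,dy .$$

The integrand vanishes for $y$ outside a fixed ball. Continuity of translations in $L^2$ and bounded convergence give the limit.

The sums over unit lattice cubes form an $m$-dependent field for a fixed $m$. It has $O(L^d)$ non-zero terms with bounded third moments. For such fields the Kolmogorov distance to normality is at most a constant times the sum of the standardised third absolute moments (Chen & Shao 2004, Theorem 2.6). Here that sum is $O(L^{-d/2})$.

(ii) Let $\varphi$ be bounded, measurable and zero outside $J$. The Poisson perturbation formula (Last & Penrose 2017, Chapter 19) gives

$$\int\mathrm E\big[\varphi(\tau_x)-\varphi(G)\big]dx=\frac{d}{d\rho}\mathrm E\varphi(G/\rho)\Big|_{\rho=1}=\mathrm E[k(1-G)\varphi(G)].$$

Let $\chi$ be continuous with compact support. By the Mecke formula, the covariance of $\Sigma_L$ and $\sum_{x\in\eta}\chi(x/L)$ is

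$$\int\chi(x/L)\,\mathrm E[\Sigma_L(\eta\cup\{x\})-\Sigma_L(\eta)]\,dx .$$

The increment consists of the new summand at $x$ and the changes to summands within a fixed distance of $x$. Apply the Mecke formula to the latter and use the perturbation formula. After division by $L^d$, the covariance tends to

$$\int\chi(z)\,\mathrm E[(1+k-kG)\phi(z,G)]\,dz .$$

The variance of the linear statistic is $L^d\int\chi^2$. The Cauchy–Schwarz inequality and optimisation over $\chi$ prove (ii).

(iii) We have $0\leqslant K(s,t)\leqslant\kappa(0)\max(s,t)^{-d/2}$, and $\mathrm EG^{-d/2}<\infty$. If $\tau_y<t$, then the ball of volume $kt$ around the origin contains either $k$ points of $\eta$, or $y$ and $k-1$ points of $\eta$. Hence, for $t\leqslant1$,

$$\int_{\|y\|\leqslant1}\Pr(\tau_y<t)dy\leqslant Ct^k .$$

As $k>d/2$, both terms in the integrand of (4) are integrable over the unit ball.

For $\|y\|>1$ put $t_y=\omega_d(\|y\|/2)^d/k$. The laws of $(\tau_y,\tau_y')$ and $(G,G')$ agree on $(0,t_y)^2$, and $K\leqslant C$ outside this square. So the integrand is bounded in absolute value by $C\Pr(G\geqslant t_y)$, with or without the factor $\mathbf 1_{J\times J}$. Dominated convergence finishes the proof. ∎

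### 5.2. Proofs of propositions and theorems

**Proof of Theorem 1.** The weights attached to $\Phi_i$ are computed from the other replicates. Campbell's formula and the substitution $y=x_0+h\psi(u)^{1/2}z$ therefore give

$$\mathrm E\hat\lambda_n(x_0)=\iint\kappa(z)\,\lambda(y)q_n(u,y)\Big|_{y=x_0+h\psi(u)^{1/2}z}dz\,du .\tag{12}$$

Put $a_n=h^{-\epsilon}$. Choose $\epsilon\in(0,1/3)$ so small that $h\psi(u)^{1/2}\to0$ uniformly on $\{u_k\leqslant a_n\}$. Since eventually $h^{-1}\leqslant n$, we have $a_n^2/n\to0$ and $r_n(a_n)\to0$. The region $\{u_k>a_n\}$ contributes $o(h^4)$ to (12), because $q_n\leqslant Ce^{-cu_k}$.

For $u_k\leqslant a_n$ and $y$ near $x_0$, Lemma 1 and (8) yield

$$\lambda(y)q_n(u,y)=H_n(u,y)\big\{1+O((1+u_k)^2/n)\big\},$$

where

$$H_n(u,y)=\lambda(y)\exp\Big(-\int_0^{u_k}\theta_n(y,s)ds\Big)\prod_{l=1}^k\theta_n(y,u_l).$$

Replacing $\lambda q_n$ by $H_n$ thus changes (12) by $O(1/n)$. This step removes all dependence on the interaction.

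We compare $H_n$ with $H(u,y)=\lambda(y)^{k+1}e^{-\lambda(y)u_k}$, which satisfies $\int\psi(u)^jH(u,y)du=m_j(\lambda(y))$. The $y$-derivatives of $\theta_n$ up to order four are spherical averages of the corresponding derivatives of $\lambda$. Those of order at most two differ from the derivatives of $\lambda$ by $O(r_n(u)^2)$, since linear terms average to zero. As $\theta_n\geqslant\underline\lambda$ in the region considered, we obtain the following three facts.

(a) The $y$-derivatives of $H_n$ up to order four are bounded by $C(1+u_k)^4e^{-\underline\lambda u_k}$.

(b) For fixed $u$ and $y_n\to x_0$, the fourth-order derivatives of $H_n$ at $y_n$ converge to those of $H$ at $x_0$.

(c) $|\Delta_yH_n(u,x_0)-\Delta_yH(u,x_0)|\leqslant Cn^{-2/d}(1+u_k)^Ce^{-\underline\lambda u_k}$.

Now expand $H_n(u,\cdot)$ about $x_0$ to fourth order and integrate against $\kappa(z)\,dz\,du$ over $\{u_k\leqslant a_n\}$. The terms of odd order vanish by symmetry.

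The function $H_n(\cdot,x_0)/\lambda(x_0)$ is the density of the first $k$ points of a Poisson process with rate function $\theta_n(x_0,\cdot)$, which is at least $\underline\lambda$ on $[0,a_n]$. So the term of order zero is $\lambda(x_0)+o(h^4)$.

By (c), the term of order two is

$$\frac V2h^2\Delta(m_1\circ\lambda)(x_0)+O(h^2n^{-2/d})+o(h^4).$$

Here $n^{-2/d}=o(h^2)$, because $nh^d\to\infty$.

By (a), (b) and dominated convergence, the fourth-order remainder divided by $h^4$ tends to

$$\frac{3V_2}{24}\int\psi(u)^2\Delta_y^2H(u,x_0)du=\frac{V_2}8\Delta^2(m_2\circ\lambda)(x_0).$$

This proves (5). The formula for the volume rule follows from Section 2.3. ∎

**Proof of Theorem 2.** If $m_1$ is constant, the coefficient of $h^2$ vanishes. Conversely, for $\lambda(x)=\rho+\|x-x_0\|^2$ we have $\Delta(m_1\circ\lambda)(x_0)=2d\,m_1'(\rho)$. So the coefficient vanishes for all $\lambda$ if and only if $m_1$ equals a constant $c>0$.

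The function $\bar\psi(u)=\mathrm E_\rho[\psi\mid U_k=u]$ does not depend on $\rho$, and $\mathrm E_\rho U_k=k/\rho$. Thus $m_1\equiv c$ means that

$$\int_0^\infty\{\bar\psi(u)-cu/k\}u^{k-1}e^{-\rho u}du=0\qquad\text{for all }\rho>0 .$$

Uniqueness of Laplace transforms gives (i).

Part (ii) is Jensen's inequality conditionally on $U_k$, together with $\mathrm E_\rho(U_k/k)^2=(1+1/k)/\rho^2$.

If the first coefficient always vanishes, (ii) shows that $m_2(\rho)\to\infty$ as $\rho\downarrow0$. Hence $m_2'(\rho)\ne0$ for some $\rho$. Let $\lambda(x)$ be $\rho$ plus the fourth power of the first coordinate of $x-x_0$. Then $\Delta^2(m_2\circ\lambda)(x_0)=24m_2'(\rho)\ne0$, which proves (iii). ∎

**Proof of Proposition 1.** The lower bound follows from Lemma 4(ii), Lemma 4(iii) and Fatou's lemma.

For a smooth compactly supported $\chi$, put $\varphi(t)=\int\chi(\sqrt t\,z)\kappa(z)dz$. Both $\varphi(t)$ and $t\varphi'(t)$ are bounded and continuous. Integration by parts against the Gamma density gives

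$$\int\chi\kappa_k^\dagger=\mathrm E[\varphi(G)-G\varphi'(G)]\to\varphi(1)-\varphi'(1)\qquad(k\to\infty).$$

So $\kappa_k^\dagger$ converges in the sense of distributions to $(1+d/2)\kappa+\tfrac12z\cdot\nabla\kappa$.

If $v_k$ were bounded along a subsequence, this limit would lie in $L^2$ by weak compactness. For $\gamma=0$, however, the limit has a singular part on the unit sphere. For $0<\gamma\leqslant1/2$ it behaves like a multiple of $(1-\|z\|^2)^{\gamma-1}$ near the sphere, which is not square integrable. ∎

**Proof of Theorem 3.** (i) Fix $n>k$ and $h$. The mean is finite by (12), since $q_n$ is bounded and has bounded support. By Lemma 1 and (8), there are $c,t_0>0$, depending on $n$, such that the density of $U_k/k$ is at least $ct^{k-1}$ for $t\leqslant t_0$ and $y$ near $x_0$. Keep only the diagonal terms in the square of (1) and substitute as in (12). After decreasing $t_0$ if necessary,

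$$\mathrm E\hat\lambda_n(x_0)^2\geqslant\frac{c\,\underline\lambda\,Q}{nh^d}\int_0^{t_0}t^{k-1-d/2}dt=\infty .$$

(ii) Absolute convergence is part of Lemma 4(iii). The function $\kappa_k^\dagger$ integrates to $\mathrm E(1+k-kG)=1$, so $v_k>0$ by Proposition 1.

Write $S=S((0,\infty))$ and let $M$ run through the powers of two. The bounds $a^{(k-d/2)/2}e^{-ca/2}$ are summable over $a=2^l$, $l\in\mathbb Z$. Lemma 2 and Minkowski's inequality therefore give

$$\lim_{M\to\infty}\ \sup_{n\geqslant6}\ (nh^d)^{-1}\operatorname{var}\big(S-S(I_M)\big)=0.\tag{13}$$

For fixed $M$, Lemma 3 allows us to replace the centred version of $S(I_M)$ by that of $S'$.

Put $\lambda_0=\lambda(x_0)$, move $x_0$ to the origin and rescale space by $(n\lambda_0)^{1/d}$. Then $S'$ has the law of $\lambda_0^{d/2}\Sigma_L$, with

$$J=\lambda_0I_M,\qquad L^d=nh^d\lambda_0^{1-d/2}\to\infty .$$

By Lemma 4, $(nh^d)^{-1}\operatorname{var}S(I_M)\to\lambda_0^{1+d/2}v_k(\lambda_0I_M)$, and for large $M$ the standardised $S(I_M)$ is asymptotically normal. Now let $M\to\infty$, using (13) and Lemma 4(iii). ∎

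**Proof of Corollary 1.** Add the squared bias to the variance. The terms $O(h^4/n)$ and $O(n^{-2})$ are $o(1/(nh^d))$. The function $b^2h^8+A/(nh^d)$ is minimised at $h^{d+8}=dA/(8b^2n)$, and its minimum is proportional to $|b|^{2d/(d+8)}A^{8/(d+8)}$. ∎

**Proof of Theorem 4.** *Construction.* For $A>1$ put

$$s_i=A^{i-1},\qquad\alpha_i=\prod_{j\ne i}\frac{s_j}{s_j-s_i},\qquad i=1,\ldots,\nu .$$

By Lagrange interpolation, $\sum_i\alpha_i=1$ and $\sum_i\alpha_is_i^j=0$ for $1\leqslant j<\nu$. As $A\to\infty$, $\alpha_1\to1$ and the other $\alpha_i$ tend to zero. Fix $A$ so large that every $\alpha_i>-\underline\lambda/(\nu\bar\lambda)$. Then

$$\pi_i(\rho)=\Big(1-\frac{\underline\lambda}\rho\Big)\alpha_i+\frac{\underline\lambda}{\nu\rho},\qquad\rho\in[\underline\lambda,\bar\lambda],$$

defines a probability vector with positive entries.

We use the following theorem of Nacu & Peres (2005). Let $f$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then independent tosses of a coin with unknown success probability $p$ in that interval can be used to simulate a toss with success probability $f(p)$. For each $p$, the number $\sigma$ of tosses needed has exponential tails. The tails are in fact uniform in $p$, by compactness and the inequality

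$$\Pr\nolimits_p(\sigma>m)\leqslant\max\Big\{\frac p{p_0},\frac{1-p}{1-p_0}\Big\}^m\Pr\nolimits_{p_0}(\sigma>m).$$

Under $\mathrm E_\rho$, the intervals $(m-1,m]$ are independently empty with probability $p=e^{-\rho}$. Apply the theorem successively to $\pi_i/(\pi_i+\cdots+\pi_\nu)$, $i<\nu$, regarded as functions of $p$, and stop at the first success. If there is none, return $s_\nu$. The result is a sequential rule that returns $s_i$ with probability $\pi_i(\rho)$ and has uniformly exponential tails.

*Bias.* Let $a_n=\lceil\log^2n\rceil$ and let $y$ be near $x_0$. Consider the $U_l$ computed from $n'\in\{n-1,n-2\}$ replicates. Those in $[0,a_n]$ form a binomial process. By the usual coupling, its total variation distance to the Poisson process of rate $\lambda(y)$ on that interval is at most

$$n'p_y(a_n)^2+\int_0^{a_n}|n'p_y'(u)-\lambda(y)|du=O\big(a_n^2/n+a_nr_n(a_n)^2\big)=o(n^{-1/2}).\tag{14}$$

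Here we used the first claim of Lemma 1, which does not need (A2), and $d\leqslant3$.

The rule therefore returns $s_i$ at $y$ with probability $\pi_i(\lambda(y))+o(n^{-1/2})$. Now $\rho\pi_i(\rho)=\alpha_i\rho+\underline\lambda(1/\nu-\alpha_i)$, and the constants sum to zero over $i$. By Campbell's formula and Taylor expansion,

$$\mathrm E\hat\lambda_n(x_0)=\sum_{i=1}^\nu\alpha_i\int\kappa_{h^2s_i}(x_0-y)\lambda(y)dy+o(n^{-1/2})=\lambda(x_0)+O(h^{2\nu}).$$

*Variance.* Apply (7) to $F=nh^d\hat\lambda_n(x_0)$, whose summands are bounded. For $y\in\Phi_j$, $j<n$, let $\sigma_j^-(y)\leqslant a_n$ be the stopping time computed without $\Phi_n$. The summand at $y$ can change only if $n\omega_d\|y-w\|^d\leqslant\sigma_j^-(y)$ for some $w\in\Phi_n$. Since $r_n(a_n)=o(h)$,

$$|F-F^-|\leqslant C\sum_{w\in\Phi_n\cap b(x_0,Ch)}\Big(1+\sum_{m=1}^{a_n}X_m(w)\Big).$$

Here $X_m(w)$ counts the pairs $(j,y)$, $j<n$, for which $y\in\Phi_j$ lies in the shell

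$$A_m=\{y:m-1<n\omega_d\|y-w\|^d\leqslant m\}$$

and $\sigma_j^-(y)\geqslant m$. By (14), the last event has probability at most $\epsilon_m=Ce^{-cm}+Cn^{-1/2}$ for each fixed $y$.

Let $Y_m=\sum_{j<n}N_j(A_m)$. As $n\Lambda(A_m)\leqslant\bar\lambda$, (6) gives $\mathrm EY_m^2\leqslant C$. In the product $X_mY_m$, split $Y_m$ into $N_j(A_m)$ and the rest, and condition on $\Phi_j$. The Cauchy–Schwarz inequality then yields

$$\mathrm EX_m^2\leqslant\mathrm E[X_mY_m]\leqslant n\mathrm EN_1(A_m)^2\,\epsilon_m+n\Lambda(A_m)(\epsilon_m\mathrm EY_m^2)^{1/2}\leqslant C\epsilon_m^{1/2}.$$

The sum $\sum_{m\leqslant a_n}\epsilon_m^{1/4}$ is bounded, and the $X_m$ are independent of $\Phi_n$. Minkowski's inequality and (6) give $\mathrm E(F-F^-)^2\leqslant Ch^d$. Hence $\operatorname{var}\hat\lambda_n(x_0)=O(1/(nh^d))$, and the claim follows from the choice of $h$. ∎
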